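# Gaussian iterates for online logistic regression, and efficient inference in nearly linear dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian approximations are the usual route from a learning algorithm to a confidence statement. In logistic regression, they are obstructed by a bias that accumulates with the dimension $d$. For general covariates, the theory of the maximum likelihood estimator needs $n\gg d^2$ observations, and the jackknife lowers this to $n\gg d^{3/2}$. In this paper, we study a randomly rounded version of constant step stochastic gradient descent. Whatever the covariates, it leaves invariant a Gaussian law centered at the true parameter. We prove that it approaches this law in total variation, in the whole of $\mathbb R^d$, and remains close to it at all later times. As an application, we obtain asymptotically normal and efficient estimators of all linear contrasts, for every fixed design with bounded log-odds and maximal leverage $o(1/\log^4 n)$. For balanced designs, this means $d=o(n/\log^4 n)$.

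## 1 Introduction

Logistic regression is one of the basic models of machine learning, and stochastic gradient descent (SGD) with a constant step is a standard way to fit it. For example, the Elo rating system is this algorithm applied to pairwise comparisons. To attach a confidence statement to its output, one needs to know the law of the iterates around the true parameter.

In fixed dimension and for a small step, this law is approximately Gaussian. It is not exactly centered, however, and the maximum likelihood estimator (MLE) has the same defect. Suppose that the data consist of $d$ groups of $n/d$ observations, each group with its own log-odds. The MLE of the average log-odds has standard error of order $n^{-1/2}$, and typically a bias of order $d/n$. The usual confidence intervals thus fail when $d\gg\sqrt n$. The bias is easy to correct in this example, but not for a general design.

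The situation is much better for least squares, where all contrasts are asymptotically normal as soon as the maximal leverage tends to zero (Huber, 1973). This raises two questions. Can an online method for logistic regression have Gaussian fluctuations around the truth, uniformly in time and in the dimension? And is efficient inference possible under a condition close to Huber's?

We answer both questions positively, for a well-specified model. We replace the gradient step by a perceptron step taken with a suitable probability. The iterates then form a non-homogeneous Markov chain, all of whose kernels preserve $\mathcal N(\theta,\eta I)$, where $\theta$ is the unknown parameter and $\eta$ is the step size. Our main result is that this chain, with a safeguard during a burn-in period, contracts relative entropy at a rate that does not involve $d$. It follows that one pass over the data turns a logistic regression into a Gaussian shift model, at the price of a logarithmic factor in the variance. A one-step correction then removes this factor.

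The remainder of the introduction reviews earlier work. Section 2 defines the model and the algorithm. Section 3 states the contraction lemma, and derives convergence in total variation and exponential inequalities. Section 4 deals with inference for a fixed design. The remaining proofs are in Section 5.

### 1.1 State of the art

Dieuleveut et al. (2020) studied constant step SGD as a Markov chain and exhibited its bias of order $\eta$. Merad and Gaïffas (2023) proved concentration of its invariant law under strong convexity. Recent non-asymptotic Gaussian approximations include Kong and Srikant (2026) and Wang et al. (2026), whose error terms are polynomial in the step size. For Elo ratings, Olesker-Taylor and Zanetti (2024) analyze a projected version and leave open whether the unprojected ratings stay bounded. Cortez and Tossounian (2024) bound the mean absolute error for uniformly random pairings.

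For the MLE in growing dimension, normality of contrasts holds when $d^2/n\to0$, up to logarithms (Portnoy, 1988; He and Shao, 2000). Lin et al. (2024) reach $n\gg d^{3/2}$ with the jackknife, for random covariates and a wide class of $Z$-estimators. To our knowledge, this is the best range previously available for logistic regression with general covariates.

Larger dimensions have been reached under structural assumptions: Gaussian covariates (Sur and Candès, 2019; Zhao et al., 2022), sparsity (van de Geer et al., 2014), or comparisons on a random graph (Gao et al., 2023). The iterated bias reduction of Koltchinskii (2022) covers $d\le n^a$ for any $a<1$, provided that one has an initial estimator with a sufficiently accurate Gaussian approximation. Constructing a nearly Gaussian initial estimator is the difficulty addressed here. Lou et al. (2024) give transformations of some non-Gaussian location models into Gaussian ones.

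The principle behind the invariance in Lemma 3.1 is not new. The acceptance probability is that of Barker (1965). In physics, an auxiliary variable that exchanges sufficient statistics with a system in order to measure its parameters is called a demon (Creutz, 1983; Hasenbusch et al., 1994). Closest to our algorithm are the rating systems of Brinkhuis and Maris (2009) and Bolsinova et al. (2022), which are designed to have a known invariant law. Our contribution is the quantitative convergence for general covariates in high dimension, and its statistical consequences.

We also use the semigroup proof of the subadditivity of entropy (Carlen and Cordero-Erausquin, 2009), and the correction of Gaussian measurement error by imaginary noise (Stefanski, 1989). The Gaussian logarithmic Sobolev, Poincaré and isoperimetric inequalities, and de Bruijn's identity, can be found in Bakry et al. (2014).

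## 2 Notations

We write $|\cdot|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and $\sigma(u)=1/(1+e^{-u})$. The letters $c,C$ denote positive absolute constants.

Let $X=(X_t)_{t\ge1}$ be a sequence of covariates in $\mathbb R^d$, deterministic or random. Given $X$, the labels $Y_t\in\{-1,1\}$ are independent, with
$$\mathbb P(Y_t=y\mid X)=\sigma(y\,X_t\cdot\theta).$$
The auxiliary random variables used by the algorithm are independent of each other and of the data.

Fix $\eta>0$ and $w_0\in\mathbb R^d$, and draw $W_0\sim\mathcal N(w_0,\eta I)$. The *rounded gradient step* is
$$W_t'=W_{t-1}+\eta Y_tX_t\,\mathbf 1\Big\{U_t\le\sigma\big(-Y_tX_t\cdot W_{t-1}-\tfrac\eta2|X_t|^2\big)\Big\},\tag{1}$$
where $U_t$ is uniform on $[0,1]$. On average over $U_t$, this is the SGD step for the logistic loss, with the gradient evaluated at the midpoint of the proposed move.

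The logistic gradient saturates far from $\theta$, so we add a safeguard during a burn-in period of length $T\ge0$. We assume that, for known $r>0$ and $B\geq 0$,
$$|X_t|\le r\quad\text{and}\quad|X_t\cdot\theta|\le B\qquad\text{for }t\le T.\tag{2}$$
Fix $\ell\ge1$. For $t\le T$, draw $\xi_t\sim\mathcal N(0,1/(2\ell))$ and set
$$V_t=X_t\cdot W_t'+\xi_t,\qquad J_t=\operatorname{sign}(V_t)\big\lfloor(|V_t|-B-2)_+\big\rfloor,\qquad W_t=W_t'-\frac{J_t}{r^2}X_t.\tag{3}$$
For $t>T$, set $W_t=W_t'$. No bound on the covariates is needed after time $T$.

Throughout the paper,
$$\gamma=\mathcal N(\theta,\eta I),\qquad\kappa=\frac{\sigma'(B)}{(B+2)^2},\qquad c_0=2^{-11}.$$
Let $\mu_t$ be the law of $W_t$ given $X$. It depends only on $X_1,\dots,X_t$. For a probability measure $\mu$, put $D(\mu)=\mathrm{KL}(\mu\|\gamma)$. When this is finite and $x\neq0$, put
$$D_x(\mu)=D(\mu)-\mathrm{KL}(\mu^\perp\|\gamma^\perp),$$
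where $\mu^\perp$ and $\gamma^\perp$ are the images of $\mu$ and $\gamma$ under the orthogonal projection on $x^\perp$. Thus $D_x(\mu)$ is the conditional relative entropy along the lines of direction $x$. We set $D_0(\mu)=0$.

## 3 Main results

### 3.1 Main lemmas: invariance and entropy contraction

**Lemma 3.1.** *For every value $x$ of the covariate, the kernel $W_{t-1}\mapsto W_t'$ is reversible with respect to $\gamma$.*

*Proof.* Write $\gamma(w)$ for the density, and put $m=x\cdot w+\eta|x|^2/2$. The move from $w$ to $w+\eta x$ has probability $\sigma(x\cdot\theta)\sigma(-m)$, and the reverse move has probability $\sigma(-x\cdot\theta)\sigma(m)$. Since $\sigma(u)/\sigma(-u)=e^u$ and $\gamma(w+\eta x)/\gamma(w)=e^{x\cdot\theta-m}$, we have
$$\gamma(w)\,\sigma(x\cdot\theta)\sigma(-m)=\gamma(w+\eta x)\,\sigma(-x\cdot\theta)\sigma(m).\tag{4}$$
This is the detailed balance relation. ∎

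Invariance does not by itself give convergence. A step moves only along the lattice $w+\eta x\mathbb Z$, so it cannot remove the entropy carried by the position modulo this lattice. We will show that this part of the entropy is exponentially small during the whole burn-in. This leads to the first point of our main lemma.

**Lemma 3.2.** *Assume (2), and let $\Lambda>0$ satisfy*
$$\ell\,\eta r^2\,(1+2\ell\eta\Lambda)\le1.\tag{5}$$

1. *If $1\le t\le T$ and $\sum_{s<t}X_sX_s^\top\preceq\Lambda I$, then $D(\mu_t)$ is finite and*
$$D(\mu_t)\le D(\mu_{t-1})-c_0\kappa\eta\,|X_t|^2D_{X_t}(\mu_{t-1})+\frac{6e^{-\ell}}{\eta r^2}.$$
2. *If $D(\mu)<\infty$ and $Z$ is a bounded random vector with $\mathbb E[ZZ^\top]\succeq\lambda I$, then*
$$\mathbb E\big[|Z|^2D_Z(\mu)\big]\ge\lambda D(\mu).$$

We prove it in Section 5, and first explain how it gives the law of the iterates.

### 3.2 Application: convergence in total variation

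**Theorem 3.1.** *Assume (2) and (5), and let $\lambda>0$. Let $\mathcal G$ be the event that, for all $t\le T$,*
$$\mathbb E[X_tX_t^\top\mid X_1,\dots,X_{t-1}]\succeq\lambda I\quad\text{and}\quad\sum_{s<t}X_sX_s^\top\preceq\Lambda I.\tag{6}$$
*Then*
$$\mathbb E\sup_{t\ge T}\big\|\mu_t-\mathcal N(\theta,\eta I)\big\|_{\rm TV}\le\mathbb P(\mathcal G^c)+\frac{|w_0-\theta|}{2\sqrt\eta}\,e^{-c_0\kappa\eta\lambda T/2}+\sqrt{\frac{3T}{\eta r^2}}\;e^{-\ell/2}.$$

The dimension does not appear in this bound. The covariates need not be independent or identically distributed.

*Proof.* Let $\mathcal G_t$ be the event that (6) holds at times $1,\dots,t$. It depends only on $X_1,\dots,X_{t-1}$. Conditioning on these variables and applying both points of Lemma 3.2, we get
$$\mathbb E[D(\mu_t)\mathbf 1_{\mathcal G_t}]\le e^{-c_0\kappa\eta\lambda}\,\mathbb E[D(\mu_{t-1})\mathbf 1_{\mathcal G_{t-1}}]+\frac{6e^{-\ell}}{\eta r^2}.$$
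As $D(\mu_0)=|w_0-\theta|^2/(2\eta)$, induction gives
$$\mathbb E[D(\mu_T)\mathbf 1_{\mathcal G}]\le\frac{|w_0-\theta|^2}{2\eta}e^{-c_0\kappa\eta\lambda T}+\frac{6Te^{-\ell}}{\eta r^2}.$$
The inequalities of Pinsker and Jensen yield the bound at time $T$. All later kernels preserve $\gamma$ by Lemma 3.1, so the distance to $\gamma$ does not increase after $T$. ∎

### 3.3 Exponential inequalities for arbitrary covariates

The next two results need no burn-in and no lower bound on the Gram matrix. They are proved in Section 5.

**Proposition 3.1.** *Take $T=0$, any $\eta>0$ and any covariates. Let $f:\mathbb R^d\to\mathbb R$ be $1$-Lipschitz, with median $m_f$ under $\gamma$. Then, for all $t$ and all $z\ge0$,*
$$\mathbb P\big(f(W_t)>m_f+|w_0-\theta|+z\sqrt\eta\big)\le1-\Phi(z).$$

When each covariate is a difference $e_j-e_k$ of two basis vectors, (1) is a rounded Elo update for $d$ players with skills $\theta$. In this case we can work in the supremum norm.

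**Proposition 3.2.** *Assume that all covariates have this form. Take $T=0$ and $\eta\le1$, and start from the deterministic point $W_0=0$. For every $t$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|W_t-\theta\|_\infty\le\|\theta\|_\infty+2\sqrt{2\eta\log(8d/\delta)}.$$

Thus a step of order $1/\log d$ keeps the rounded ratings bounded at any given time, without projection, for every schedule of games fixed in advance.

## 4 Application to inference in high dimension

### 4.1 Context

We now observe independent labels $y_1,\dots,y_n\in\{-1,1\}$, with $\mathbb P(y_j=1)=\sigma(x_j\cdot\theta)$. The design $x_1,\dots,x_n$ is fixed, and $|x_j\cdot\theta|\le B$ for a known $B$. We assume that $S=\sum_jx_jx_j^\top$ is invertible. The maximal leverage and the Fisher information are
$$h=\max_jx_j^\top S^{-1}x_j,\qquad\mathcal I=\sum_{j=1}^n\sigma'(x_j\cdot\theta)\,x_jx_j^\top.$$
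We always have $h\ge d/n$, and we call the design balanced when $h=O(d/n)$.

Replacing $x_j$ by $S^{-1/2}x_j$ and $\theta$ by $S^{1/2}\theta$, we assume from now on that $S=I$. Then
$$|x_j|^2\le h,\qquad|\theta|^2\le nB^2,\qquad\mathcal I\succeq\kappa I.$$

### 4.2 Reduction to a Gaussian shift

Fix $\delta\in(0,1)$ and $\alpha\in(0,1/16]$, and put
$$L=\log\frac{3n}\delta,\qquad T=\lfloor\alpha n\rfloor,\qquad\eta=\frac{2^{14}L}{\kappa\alpha},\qquad\ell=2L,\qquad r^2=h,\qquad w_0=0.$$
Draw $j_1,\dots,j_T$ independently and uniformly in $\{1,\dots,n\}$. Run (1) and (3) on the observations $(x_{j_t},y_{j_t})$, skipping repeated indices, and let $W=W_T$.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, if $h\le c\kappa^2\alpha/L^4$, then*
$$\mathbb E\,\big\|\mathrm{Law}(W\mid j_1,\dots,j_T)-\mathcal N(\theta,\eta I)\big\|_{\rm TV}\le\delta.$$

In the original coordinates, the Gaussian law is $\mathcal N(\theta,\eta S^{-1})$, and its covariance is known. Any test or confidence set for the Gaussian shift model can therefore be applied to $W$, and its error probability changes by at most $\delta$. This includes simultaneous intervals and procedures for nonlinear functionals of $\theta$. For a balanced design, fixed $B$ and $\alpha=1/16$, the theorem needs $n\gtrsim d\log^4(n/\delta)$, and $\eta$ is of order $\log(n/\delta)$.

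### 4.3 Efficient estimation

We remove the logarithmic loss in the variance with the unused observations, indexed by $N=\{1,\dots,n\}\setminus\{j_1,\dots,j_T\}$. Take
$$\delta=\frac1n,\qquad\rho=\frac{hL^4}{\kappa^5},\qquad\alpha=\kappa\rho^{1/4}.$$
Draw $Z\sim\mathcal N(0,I)$ and put $W^\pm=W\pm\sqrt\eta\,Z$. With $G\sim\mathcal N(0,1)$ and $\mathrm i^2=-1$, define the real function
$$\psi_\varepsilon(u)=\mathbb E\big[\sigma(u+\mathrm i\sqrt\varepsilon\,G)\,\mathbf 1\{\sqrt\varepsilon|G|\le1\}\big].$$
Let $\varepsilon_j=2\eta|x_j|^2$ and $\hat{\mathcal I}=\sum_{j\in N}\sigma'(x_j\cdot W^-)x_jx_j^\top$. Our estimator is
$$\hat\theta=W^++\hat{\mathcal I}^{-1}\sum_{j\in N}x_j\Big(\frac{1+y_j}2-\psi_{\varepsilon_j}(x_j\cdot W^+)\Big).$$
If $\hat{\mathcal I}$ is singular, we replace it by $I$.

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that, if $\rho\le c$, then for every $v\ne0$,*
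$$\sup_{z\in\mathbb R}\left|\mathbb P\left(\frac{v\cdot(\hat\theta-\theta)}{\sqrt{v^\top\mathcal I^{-1}v}}\le z\right)-\Phi(z)\right|\le C\left(\frac{h\log^4(3n^2)}{\kappa^5}\right)^{1/4}.$$
*The same bound holds with $\hat{\mathcal I}$ in place of $\mathcal I$.*

The variance $v^\top\mathcal I^{-1}v$ is the Cramér–Rao bound. For fixed $B$, the Wald intervals built on $\hat\theta$ are thus asymptotically valid and efficient whenever $h\log^4n\to0$, uniformly in the design, the parameter and the contrast.

**Remark 4.1.** The bound $B$ may grow. If $B=o(\log n)$, then $1/\kappa=n^{o(1)}$, and it is enough that $h\le n^{-a}$ for some $a>0$. Random designs are covered by conditioning on the covariates.

**Remark 4.2.** Correct specification of the model is essential in (4). Our results concern the rounded algorithm, not plain SGD or the MLE. We have not optimized the constants or the power of the logarithm.

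## 5 Proofs

We begin with three auxiliary results. The first treats a step on one lattice, the second the position modulo the lattice, and the third the safeguard. In all three we condition on the covariates and assume (2) and (5). We fix $t\le T$ with $x=X_t\neq0$, and put
$$b=x\cdot\theta,\qquad\varepsilon=\eta|x|^2,\qquad\varepsilon_0=\eta r^2,\qquad A=4B+8.$$
By (5), $\varepsilon\le\varepsilon_0\le1/\ell\le1$.

Fix a lattice $\{w+k\eta x:k\in\mathbb Z\}$ and let $z_k=x\cdot(w-\theta)+k\varepsilon$. The conditional law of $\gamma$ on this lattice is $q_k=\Gamma^{-1}e^{-z_k^2/(2\varepsilon)}$, where $\Gamma$ is the normalizing constant. Let $P$ be the kernel induced by (1) on the index $k$.

**Lemma 5.1.** *For every probability $p$ on $\mathbb Z$ with $\mathrm{KL}(p\|q)<\infty$,*
$$\mathrm{KL}(pP\|q)\le(1-c_0\kappa\varepsilon)\,\mathrm{KL}(p\|q)+c_0\kappa\Big(\sum_{k:|z_k|>A}p_kz_k^2+e^{-1/\varepsilon}\Big).$$

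*Proof.* Put $f_k=p_k/q_k$ and
$$\mathcal E=\sum_k\min(q_k,q_{k+1})\big(\sqrt{f_{k+1}}-\sqrt{f_k}\big)^2.$$

*Step 1: dissipation.* Consider the pair $(k,Y_t)$, with reference law $q_k\sigma(yb)$, and flip the label whenever the move is accepted. The state space splits into blocks $\{(k,1),(k+1,-1)\}$. The two transition probabilities within a block sum to one. By (4), the step therefore resamples the state from the reference law conditioned on its block.

By the chain rule, the relative entropy decreases by the sum, over the blocks, of the mass of the block times the entropy of $f$ within it. Forgetting the label can only decrease it further. For any probability measure, $\mathrm{Ent}(f)\ge\mathrm{Var}(\sqrt f)$. Indeed, if $\mathbb Ef=1$, Jensen's inequality gives
$$\mathbb E[f\log f]\ge-2\log\mathbb E\sqrt f\ge1-(\mathbb E\sqrt f)^2.$$
Hence the decrease is at least $\sum_k\omega_k(\sqrt{f_{k+1}}-\sqrt{f_k})^2$, where, with $m_k=z_k+\varepsilon/2$,
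$$\omega_k=q_k\,\sigma(b)\sigma(-b-m_k)=q_{k+1}\,\sigma(-b)\sigma(b+m_k).$$
Use the first expression when $m_k\le0$ and the second when $m_k>0$. Since $\sigma(b)\sigma(-b)\ge\sigma'(B)$, we obtain
$$\mathrm{KL}(p\|q)-\mathrm{KL}(pP\|q)\ge\sigma'(B)\,\mathcal E.\tag{7}$$

*Step 2: the central window.* Let $K=\{k:|z_k|\le A\}$. For $s>0$, let $\Psi_s(u)=u\log(u/s)-u+s\ge0$, and define
$$E_K=\inf_{s>0}\sum_{k\in K}q_k\Psi_s(f_k)=\sum_{k\in K}p_k\log f_k-p(K)\log\frac{p(K)}{q(K)}.$$
We compare $q$ with the measure $\nu(du)=\Gamma^{-1}e^{-\varepsilon u^2/2}du$. The points $u_k=z_k/\varepsilon$ have unit spacing. Put $a=1/(4A)$. If $k\in K$ and $|u-u_k|\le2a$, then $\varepsilon|u^2-u_k^2|/2\le2aA+2a^2\le1$, so the density of $\nu$ at $u$ is within a factor $e$ of $q_k$.

Define a continuous function $g$ equal to $\sqrt{f_k}$ on the plateau $[u_k-a,u_k+a]$, for each $k\in K$. Between two consecutive plateaus, $g$ varies linearly on an interval of length $a$ adjacent to the plateau with the smaller weight $q$. Elsewhere $g$ is locally constant. Then
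$$\sum_{k\in K}q_k\Psi_s(f_k)\le\frac e{2a}\int\Psi_s(g^2)\,d\nu,\qquad\int(g')^2d\nu\le\frac ea\,\mathcal E.$$
The Gaussian logarithmic Sobolev inequality, which is homogeneous in $\nu$, states that
$$\inf_{s>0}\int\Psi_s(g^2)\,d\nu\le\frac2\varepsilon\int(g')^2d\nu.$$
Consequently,
$$\varepsilon E_K\le16e^2A^2\,\mathcal E\le2^{11}(B+2)^2\,\mathcal E.\tag{8}$$

*Step 3: the tails.* Since $p(K)\le1$ and $p_k\le1$,
$$\mathrm{KL}(p\|q)\le E_K+\log\frac1{q(K)}+\sum_{k\notin K}p_k\log\frac1{q_k}.$$
We have $\Gamma\le1+\sqrt{2\pi/\varepsilon}$, so $\varepsilon\log(1/q_k)\le z_k^2/2+3\le z_k^2$ for $k\notin K$. Moreover, some $k$ satisfies $|z_k|\le\varepsilon/2$, and $A\ge8$. Thus
$$\log\frac1{q(K)}\le\frac{q(K^c)}{q(K)}\le2e^{\varepsilon/8}\sum_{j\ge0}e^{-(A+j\varepsilon)^2/(2\varepsilon)}\le4e^{-32/\varepsilon}\le e^{-1/\varepsilon}.$$
With (8), this gives
$$c_0\kappa\varepsilon\,\mathrm{KL}(p\|q)\le\sigma'(B)\,\mathcal E+c_0\kappa\Big(\sum_{k\notin K}p_kz_k^2+e^{-1/\varepsilon}\Big).$$
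We conclude by (7). ∎

Write each $w\in\mathbb R^d$ as $w=w^\perp+u\,\eta x$, with $w^\perp\in x^\perp$ and $u\in\mathbb R$. The lattice through $w$ is determined by $w^\perp$ and $u\bmod1$.

**Lemma 5.2.** *Assume $\sum_{s<t}X_sX_s^\top\preceq\Lambda I$. Under $\mu_{t-1}$, and also under $\gamma$, the conditional law of $u\bmod1$ given $w^\perp$ has a density with values in $[1-3e^{-5\ell},1+3e^{-5\ell}]$.*

*Proof.* Let $\mathcal F$ be generated by the labels, the acceptance indicators in (1), and the variables $V_s$, for $s<t$. Given $\mathcal F$, each iterate before time $t$ equals $W_0$ plus a known vector. The labels are independent of $W_0$. Each indicator contributes a logistic factor to the likelihood of $W_0$, and each $V_s$ contributes a Gaussian factor. By Bayes' formula, the density of $W_{t-1}$ given $\mathcal F$ is proportional to
$$\varphi(w)=e^{-|w-m|^2/(2\eta)}\prod_{s<t}\sigma(\pm X_s\cdot w+a_s)\,e^{-\ell(X_s\cdot w-a_s')^2},$$
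where $m$, $a_s$, $a_s'$ and the signs are $\mathcal F$-measurable.

For real $a$ and $|\tau|\le1$,
$$|1+e^{-a-\mathrm i\tau}|=|e^{\mathrm i\tau/2}+e^{-a}e^{-\mathrm i\tau/2}|\ge(1+e^{-a})\cos(\tau/2),$$
and therefore
$$|\sigma(a+\mathrm i\tau)|\le\frac{\sigma(a)}{\cos(\tau/2)}\le\sigma(a)\,e^{\tau^2/4}.\tag{9}$$
Now let $|\tau|\le\ell$. Then $|\tau\eta X_s\cdot x|\le\ell\varepsilon_0\le1$, and by (9) and (5),
$$\log\frac{|\varphi(w+\mathrm i\tau\eta x)|}{\varphi(w)}\le\frac{\tau^2\varepsilon}2+\Big(\ell+\frac14\Big)\tau^2\eta^2\sum_{s<t}(X_s\cdot x)^2\le\ell^2\varepsilon_0(1+2\ell\eta\Lambda)\le\ell.$$

The function $u\mapsto\varphi(w^\perp+u\eta x)$ is thus analytic on the strip $|\operatorname{Im}u|\le\ell$, where it has Gaussian decay. For an integer $k\neq0$, move the line of integration to $\operatorname{Im}u=\ell\operatorname{sign}(k)$. This gives
$$\Big|\int e^{2\pi\mathrm iku}\varphi(w^\perp+u\eta x)\,du\Big|\le e^{\ell-2\pi|k|\ell}\int\varphi(w^\perp+u\eta x)\,du.$$
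After normalization, the left-hand side is the modulus of the $k$-th Fourier coefficient of the law of $u\bmod1$ given $(w^\perp,\mathcal F)$. Since $\sum_{k\ne0}e^{\ell-2\pi|k|\ell}\le3e^{-5\ell}$, this law has a density in the stated interval. Averaging over $\mathcal F$, given $w^\perp$, preserves this property. For $\gamma$, the same argument applies with an empty product. ∎

**Lemma 5.3.** *Let $\mu_t'$ be the law of $W_t'$, and let $z=x\cdot(W_{t-1}-\theta)$. If $D(\mu_t')<\infty$, then*
$$D(\mu_t)\le D(\mu_t')-\frac1{32}\,\mathbb E\big[z^2\mathbf 1\{|z|>A\}\big]+\frac{5e^{-\ell}}{\varepsilon_0}.$$

*Proof.* Write $J,V,\xi$ for $J_t,V_t,\xi_t$, and put $z'=x\cdot(W_t'-\theta)$. Let $\mathcal H$ denote the differential or the discrete entropy, as appropriate. Up to an additive constant, $D(\mu_t)$ equals $\mathbb E|W_t-\theta|^2/(2\eta)-\mathcal H(W_t)$, and similarly for $\mu_t'$. By (3),
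$$\frac{|W_t-\theta|^2-|W_t'-\theta|^2}{2\eta}\le\frac{J^2/2-Jz'}{\varepsilon_0}.$$
Given $J$, the safeguard is a translation. Hence
$$\mathcal H(W_t)\ge\mathcal H(W_t\mid J)=\mathcal H(W_t'\mid J)\ge\mathcal H(W_t')-\mathcal H(J).$$
Comparing the law of $J$ with the law on $\mathbb Z$ proportional to $e^{-|j|/\varepsilon_0}$, we get $\mathcal H(J)\le\mathbb E|J|/\varepsilon_0+4e^{-1/\varepsilon_0}$. Since $1/\varepsilon_0\ge\ell$,
$$D(\mu_t)-D(\mu_t')\le\frac1{\varepsilon_0}\,\mathbb E\big[|J|+J^2/2-Jz'\big]+4e^{-\ell}.$$

When $J\ne0$, we have $\operatorname{sign}(J)\,z'\ge|V|-|\xi|-B\ge|J|+2-|\xi|$. In all cases, therefore,
$$|J|+\frac{J^2}2-Jz'\le-\frac{J^2}2+|J|(|\xi|-1)\le-\frac{J^2}4+(|\xi|-1)_+^2.$$
The last term satisfies $\mathbb E(|\xi|-1)_+^2\le\int_0^\infty2se^{-\ell(1+s)^2}ds\le e^{-\ell}$.

It remains to bound $\mathbb EJ^2$ from below. Suppose that $|z|>A$. Then $|x\cdot W_t'|\ge|z|-B-1$. With conditional probability $1/2$, the noise $\xi$ has the sign of $x\cdot W_t'$, and in that case $|J|\ge|z|-2B-4\ge|z|/2$. Thus $\mathbb EJ^2\ge\frac18\mathbb E[z^2\mathbf 1\{|z|>A\}]$. The result follows because $\varepsilon_0\le1$. ∎

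*Proof of Lemma 3.2.* We prove Point 1 by induction on $t$, so we may assume that $D(\mu_{t-1})<\infty$. If $X_t=0$, then $\mu_t=\mu_{t-1}$ and there is nothing to prove.

Otherwise, let $\bar D$ be the average, under $\mu_{t-1}$, of the relative entropy between the conditional laws of $\mu_{t-1}$ and $\gamma$ on a lattice. By the chain rule, $D_x(\mu_{t-1})-\bar D$ is the conditional relative entropy of $u\bmod1$ given $w^\perp$. Lemma 5.2 gives
$$D_x(\mu_{t-1})-\bar D\le\log\frac{1+3e^{-5\ell}}{1-3e^{-5\ell}}\le e^{-\ell}.$$
Step (1) does not change the lattice. Applying Lemma 5.1 on each lattice and using the chain rule again, we obtain
$$\begin{aligned}
D(\mu_t')&\le D(\mu_{t-1})-c_0\kappa\varepsilon\bar D+c_0\kappa\big(\mathbb E[z^2\mathbf 1\{|z|>A\}]+e^{-\ell}\big)\\
&\le D(\mu_{t-1})-c_0\kappa\varepsilon D_x(\mu_{t-1})+\tfrac1{32}\mathbb E[z^2\mathbf 1\{|z|>A\}]+e^{-\ell}.
\end{aligned}$$
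Adding the inequality of Lemma 5.3 proves Point 1.

For Point 2, a translation and a dilation reduce the statement to the case where $\gamma$ is standard. Let $f_s$ be the image of $d\mu/d\gamma$ under the Ornstein–Uhlenbeck semigroup at time $s$. De Bruijn's identity reads
$$D(\mu)=\int_0^\infty\!\!\int\frac{|\nabla f_s|^2}{f_s}\,d\gamma\,ds.$$
Fix $x\ne0$ and let $\Pi$ be the projection on $x^\perp$. The density of $\mu^\perp$ with respect to $\gamma^\perp$ is the Gaussian average of $f_0$ in the direction $x$, and this averaging commutes with the semigroup. The same identity on $x^\perp$ and the Cauchy–Schwarz inequality give
$$\mathrm{KL}(\mu^\perp\|\gamma^\perp)\le\int_0^\infty\!\!\int\frac{|\Pi\nabla f_s|^2}{f_s}\,d\gamma\,ds.$$
By subtraction,
$$|x|^2D_x(\mu)\ge\int_0^\infty\!\!\int\frac{(x\cdot\nabla f_s)^2}{f_s}\,d\gamma\,ds.$$
Taking $x=Z$ and integrating proves Point 2. ∎

*Proof of Proposition 3.1.* Condition on $X$ and put $a=|w_0-\theta|/\sqrt\eta$. Let $\phi(w)$ be the probability of the event in the statement when the chain starts at $w$. By Lemma 3.1 and the Gaussian isoperimetric inequality,
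$$\int\phi\,d\gamma=\gamma\big(f>m_f+(a+z)\sqrt\eta\big)\le1-\Phi(a+z).$$
So $\phi$ is a randomized test of $\gamma$ against $\mathcal N(w_0,\eta I)$, with level at most $1-\Phi(a+z)$. By the Neyman–Pearson lemma, its power is at most $1-\Phi(z)$. ∎

*Proof of Proposition 3.2.* Let $\gamma^\circ$ be the product law on $\eta\mathbb Z^d$ with weights proportional to $\gamma(w)$. By (4), it is invariant under every step. Run a second chain $\widetilde W$ from $\gamma^\circ$, with the same covariates, labels and uniform variables. Put $Q_t=W_t-\widetilde W_t\in\eta\mathbb Z^d$.

Suppose that $Y_tX_t=e_j-e_k$. The difference $Q$ changes only if exactly one of the two chains moves. Say that this is $W$, the other case being symmetric. Its acceptance probability is then the larger one, so $Q_{t-1,j}<Q_{t-1,k}$, and hence $Q_{t-1,j}+\eta\le Q_{t-1,k}$. The two new coordinates, $Q_{t-1,j}+\eta$ and $Q_{t-1,k}-\eta$, lie between the two old ones. Thus $\|Q_t\|_\infty$ does not increase, and
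$$\|W_t-\theta\|_\infty\le\|\theta\|_\infty+\|\widetilde W_0-\theta\|_\infty+\|\widetilde W_t-\theta\|_\infty.$$

By Poisson summation, for every real $a$,
$$\Big|\sqrt{\frac\eta{2\pi}}\sum_{m\in\mathbb Z}e^{-(\eta m-a)^2/(2\eta)}-1\Big|\le2\sum_{m\ge1}e^{-2\pi^2m^2/\eta}\le\frac13.$$
Completing the square, we deduce that $\int e^{s(w_j-\theta_j)}d\gamma^\circ\le2e^{\eta s^2/2}$ for all real $s$. Hence $\gamma^\circ(|w_j-\theta_j|>z)\le4e^{-z^2/(2\eta)}$. A union bound over the $2d$ coordinates of $\widetilde W_0$ and $\widetilde W_t$ gives the result. ∎

*Proof of Theorem 4.1.* Let $X_t=x_{j_t}$ if the index $j_t$ appears for the first time. Otherwise let $X_t=0$, with an independent fair label. Given the indices, the labels are independent and follow the model of Section 2. We apply Theorem 3.1 with $\Lambda=8\alpha$ and $\lambda=1/(2n)$. Its proof is unchanged if the conditioning is on the indices instead of the covariates. The left-hand side of (5) is at most $ChL^4/(\kappa^2\alpha)$, so (5) holds when $c$ is small enough.

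We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). If $M$ is a sum of independent positive semidefinite $d\times d$ matrices of norm at most $h$, and $\|\mathbb EM\|\le\alpha$, then $\mathbb P(\|M\|\ge u)\le d(e\alpha/u)^{u/h}$ for $u\ge\alpha$. Take $M=\sum_{t\le T}x_{j_t}x_{j_t}^\top$ and $u=8\alpha$. Outside an event of probability at most $ne^{-8\alpha/h}\le\delta/3$, we get
$$\sum_{t\le T}X_tX_t^\top\preceq8\alpha I\preceq\tfrac12I.\tag{10}$$
When (10) holds, for all $t\le T$,
$$\mathbb E[X_tX_t^\top\mid j_1,\dots,j_{t-1}]=\frac1n\Big(I-\sum_{s<t}X_sX_s^\top\Big)\succeq\lambda I.$$
So the first term in the bound of Theorem 3.1 is at most $\delta/3$.

Since $h\ge1/n$, the hypothesis implies $\alpha n\ge2$, so $T\ge\alpha n/2$ and $c_0\kappa\eta\lambda T/2\ge L$. Also $|\theta|^2\le nB^2\le n\eta$. The second term is thus at most $\sqrt n\,e^{-L}\le\delta/3$. Finally, $3T/(\eta h)\le n^2$, so the third term is at most $ne^{-L}=\delta/3$. ∎

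*Proof of Theorem 4.2.* We first record two properties of $\psi_\varepsilon$. By (9), $|\sigma|\le2$ on the strip $|\operatorname{Im}u|\le1$. The derivatives $\sigma'$ and $\sigma''$ are polynomials in $\sigma$, so they are bounded there too. Consequently, for real $u$ and $b$,
$$|\psi_\varepsilon'(u)-\sigma'(b)|\le C\big(|u-b|+\sqrt\varepsilon\big).\tag{11}$$
Let $G'$ be an independent copy of $G$. The variable $\zeta=\sqrt\varepsilon(G'+\mathrm iG)$ is rotation invariant, and $\mathbb P(|\zeta|>1)=e^{-1/(2\varepsilon)}$. By the mean value property, $\mathbb E[\sigma(b+\zeta)\mathbf 1\{|\zeta|\le1\}]=\sigma(b)\,\mathbb P(|\zeta|\le1)$. It follows that
$$\big|\mathbb E\,\psi_\varepsilon(b+\sqrt\varepsilon\,G')-\sigma(b)\big|\le3e^{-1/(2\varepsilon)}.\tag{12}$$

*Reduction to a Gaussian pilot.* For $\rho$ small enough, Theorem 4.1 applies, because $hL^4/(\kappa^2\alpha)=\kappa^2\rho^{3/4}$. Given the indices, $W$ is independent of $(y_j)_{j\in N}$. At a cost of $1/n\le\rho$ in total variation, we may therefore assume that $W\sim\mathcal N(\theta,\eta I)$, independently of the indices and of these labels. Then $W^+$ and $W^-$ are independent, each with law $\mathcal N(\theta,2\eta I)$.

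Put $b_j=x_j\cdot\theta$ and
$$\bar\varepsilon=2\eta h=\frac{2^{15}\kappa^3\rho^{3/4}}{L^3},\qquad\Delta=\sqrt{2\bar\varepsilon L}\le C\rho^{3/8}.$$
With probability at least $1-2/n$, (10) holds and $\max_j|x_j\cdot W^--b_j|\le\Delta$. We condition on the indices and on $W^-$, and assume that these two properties hold.

*The information matrices.* Let $\mathcal I_N=\sum_{j\in N}\sigma'(b_j)x_jx_j^\top$. By (10), $0\preceq\mathcal I-\mathcal I_N\preceq2\alpha I\preceq2\rho^{1/4}\mathcal I$. Since $|(\log\sigma')'|\le1$, we also have $e^{-\Delta}\mathcal I_N\preceq\hat{\mathcal I}\preceq e^\Delta\mathcal I_N$. Define
$$a_j=x_j^\top\hat{\mathcal I}^{-1}v,\qquad s^2=\sum_{j\in N}a_j^2\sigma'(b_j)=v^\top\hat{\mathcal I}^{-1}\mathcal I_N\hat{\mathcal I}^{-1}v.$$
These comparisons give
$$\Big|\frac{v^\top\mathcal I^{-1}v}{s^2}-1\Big|+\Big|\frac{v^\top\hat{\mathcal I}^{-1}v}{s^2}-1\Big|\le C\rho^{1/4},\qquad\sum_{j\in N}a_j^2\le\frac{s^2}\kappa,\qquad\max_j|a_j|\le Cs\sqrt{\frac h\kappa}.\tag{13}$$

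*Decomposition of the error.* We have $v\cdot(\hat\theta-\theta)=M+R(W^+)$, where
$$M=\sum_{j\in N}a_j\Big(\frac{1+y_j}2-\sigma(b_j)\Big),\qquad R(w)=v\cdot(w-\theta)-\sum_{j\in N}a_j\big(\psi_{\varepsilon_j}(x_j\cdot w)-\sigma(b_j)\big).$$
The two terms are independent, and $M$ is centered with variance $s^2$. By the Berry–Esseen theorem and (13), the Kolmogorov distance between the law of $M/s$ and $\mathcal N(0,1)$ is at most $C\max_j|a_j|/s\le C\rho^{1/2}$.

*The remainder.* For small $\rho$, we have $1/(2\bar\varepsilon)\ge L+1/\kappa$. Hence, by (12) and (13),
$$|\mathbb ER(W^+)|\le3s\sqrt{n/\kappa}\;e^{-1/(2\bar\varepsilon)}\le s/n.$$
The definition of $a_j$ gives $v=\sum_{j\in N}a_j\sigma'(x_j\cdot W^-)x_j$, so that
$$\nabla R(w)=\sum_{j\in N}a_j\big(\sigma'(x_j\cdot W^-)-\psi_{\varepsilon_j}'(x_j\cdot w)\big)x_j.$$
Since $S=I$, we have $|\sum_j\beta_jx_j|^2\le\sum_j\beta_j^2$ for all real coefficients $\beta_j$. The Gaussian Poincaré inequality, (11) and (13) then yield
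$$\operatorname{Var}R(W^+)\le2\eta\,\mathbb E|\nabla R(W^+)|^2\le C\eta(\Delta^2+\bar\varepsilon)\frac{s^2}\kappa\le C\frac{hL^3}{\kappa^3\alpha^2}\,s^2\le C\rho^{1/2}s^2.$$
Thus $\mathbb E|R(W^+)|\le C\rho^{1/4}s$.

As $\Phi$ is $1$-Lipschitz and $M$ is independent of $W^+$, we conclude that
$$\sup_z\big|\mathbb P\big(M+R(W^+)\le zs\big)-\Phi(z)\big|\le C\rho^{1/4}.$$
By (13), replacing $s^2$ by $v^\top\mathcal I^{-1}v$ or by $v^\top\hat{\mathcal I}^{-1}v$ adds at most $C\rho^{1/4}$ to this bound. Integrating over the indices and $W^-$ completes the proof. ∎
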